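# The Minimax Price of Inaccurate Predictions in Smoothed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that pays to change its decisions needs predictions, and these are never exact. Comden, Yao, Chen, Xing and Liu modeled this by giving each prediction lead $k$ an error budget $B_k$. They bounded the dynamic regret of Committed Horizon Control by $\frac2v(\alpha DT+\sum_{k\le v}B_k)$. This bound is linear in the errors and does not improve when the benchmark has a short path length $L$. We determine the minimax regret in their model, over all $d$-dimensional norms and all budget profiles, up to absolute constants. When the Lipschitz constant equals the switching price $\alpha$, the regret is of order $\min\{C,\sqrt{d\alpha LC}\}$, where $C=\min\{\alpha DT,\ \min_v(\alpha DT/v+B_v)\}$. Prediction errors therefore cost only their square root. In Euclidean space, the window term becomes dimension-free and the dimension factor on the errors falls to $d^{1/4}$. There our bounds match up to a factor of order $\min\{d,1+\ln w\}^{1/4}$, where $w$ is the window length. We also give an algorithm selection rule with a square-root guarantee.

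**Key words:** online optimization; switching costs; predictions; dynamic regret; Steiner point

## 1 INTRODUCTION

A cloud provider must repeatedly decide how much capacity to run. It pays an *operational cost* for energy and unmet demand, and a *switching cost* whenever it changes the allocation. The switching cost links each decision to later ones, so practical controllers plan against demand forecasts.

Comden et al. [10] measured forecast quality by the total distortion that it causes in the operational cost, with one budget for each lead. Their main multi-step result [10, Theorem 4] bounds the dynamic regret of Committed Horizon Control (CHC) with commitment level $v$ by

$$\frac2v\Big(\alpha DT+\sum_{k=1}^vB_k\Big).\tag{1}$$

Here $T$ is the horizon and $D$ is the diameter of the action space. Their measurements indicate that the budgets grow linearly in $T$, which makes (1) linear in $T$. Online Gradient Descent (OGD) ignores predictions and has regret $O(\sqrt{LT})$. Against a slowly moving benchmark, these bounds thus give no reason to use even very good forecasts.

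We show that forecasts do help in this regime, and we determine by how much. The contributions are the following.

1. A new algorithm, Steiner Horizon Control, has regret that grows as the square root of the error budgets. It needs neither smoothness nor strong convexity. (Section 4.1)
2. The minimax regret over all norms is determined up to absolute constants, jointly in the budgets, the window, the dimension and the other parameters. The Euclidean rate is determined up to the fourth root of a logarithm. (Sections 4.2 and 4.3)
3. A meta-algorithm tracks the best of any finite set of controllers, with an overhead that shrinks as predictions improve. It also gives the square-root bound without knowledge of $L$. (Section 4.4)

## 2 RELATED WORK

CHC was introduced in [6] and Online Balanced Descent (OBD) in [7]. Besides (1), the paper [10] proves the bound $O(B_1+\sqrt{LT})$ for OBD. Zhang et al. [19] attain $O(\sqrt{(1+L)T})$ without knowing $L$, and prove this rate optimal even with one exact prediction. Time-varying switching prices are treated in [16]. These $\sqrt{LT}$-type bounds gain nothing from a longer window. Li and Li [13] handle inaccurate multi-step predictions, but require smooth and strongly convex costs.

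Without switching costs, optimistic methods have regret governed by errors in predicted *gradients* [11]. Errors in function values do not control those, as the pair $|x|$ and $|x-\varepsilon|$ shows. In terms of the variation $V_T$ of function values, [5] obtains $O(\min\{V_T,\sqrt{(1+L)T}\})$, which is again linear in the error. To our knowledge, no earlier bound for the model of [10] combines the benefit of a window with sublinear dependence on the budgets.

Our main tool comes from convex body chasing [2, 4, 17]. The functional Steiner point of a work function, its two integral formulas, and their use to bound service and movement costs are due to Sellke [17]. The use of concentration of measure in Euclidean space comes from [4, 17], and the Lipschitz continuity of Steiner points is classical [15]. The construction is a form of following the perturbed leader [12]. Plans with pinned endpoints appear in [14], dual predictions are used in a different way in [9], and the conflict between lookahead and switching costs is studied in [1].

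The new step is to tilt the costs by the dual solution of a predicted round trip, and then give that round trip a small weight in the action. This pays for the movement of the Steiner point while exposing the controller to only a small fraction of the prediction error.

## 3 PROBLEM FORMULATION

### 3.1 Model

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The action space $\mathcal X$ is compact and convex, has diameter at most $D$, and contains the starting point $x_0=0$. The operational costs $f_1,\dots,f_T$ are convex and $G$-Lipschitz with respect to $\|\cdot\|$. (In [10], $f_t=f(\cdot,y_t)$ for a demand $y_t$, and $G$ is measured in the Euclidean norm.) For a path $u$ in $\mathcal X$ with $u_0=0$, define

$$P(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|,\qquad \mathrm{cost}(u)=\sum_{t=1}^Tf_t(u_t)+\alpha P(u).$$

We write $\|h\|_{\mathcal X}=\sup_{x\in\mathcal X}|h(x)|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

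### 3.2 Online Optimization

The prediction window has length $w\le T$. For each lead $k\le w$ there is a convex $G$-Lipschitz prediction $\hat f_t^k$ of $f_t$. It becomes available at the start of timeslot $\max\{1,t-k+1\}$. In timeslot $t$, the algorithm chooses $x_t\in\mathcal X$ and then observes $f_t$.

### 3.3 Prediction Error Model

**Definition 1.** An instance satisfies the budgets $B_1,\dots,B_w$ if

$$\sum_{t=1}^T\|f_t-\hat f_t^k\|_{\mathcal X}\le B_k\qquad\text{for every }k\le w.\tag{2}$$

The budgets need not be monotone. Let $B_*=\min_kB_k$, and let $\hat f_t^*$ be the prediction at a fixed lead attaining this minimum.

**Definition 2.** The $L$-constrained dynamic regret $\mathcal R^{\mathcal A}$ of an algorithm $\mathcal A$ is the supremum, over instances satisfying (2), of

$$\mathrm{cost}(\mathcal A)-\min_{P(u)\le L}\mathrm{cost}(u).$$

For a randomized algorithm we use the expected cost.

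We assume $L\ge D$. If $L<D$, Theorems 2 and 3 hold with $D$ replaced by $L$. Indeed, the benchmark then stays within distance $L$ of $x_0$, and our lower bound is unaffected by enlarging the action space.

The sum in (2) starts at $t=1$, as in the proof of (1) and in [10, Section 6.1]. Definition 3 of [10] starts it at $t=k$. Appendix A.5 treats that variant.

## 4 ONLINE ALGORITHMS

We treat two settings together. They differ in a regularization weight $\mu$, which depends on an algorithm parameter $\rho>0$, and in two dimension factors $\kappa$ and $\nu$.

| Setting | $\mu$ | $\kappa$ | $\nu$ |
|---|---|---|---|
| General norm | $0$ | $d$ | $d$ |
| Euclidean norm | $\rho/D$ | $\kappa_w:=\min\{d,\sqrt{d(1+2\ln w)}\}$ | $1$ |

### 4.1 Utilizing Multi-step Predictions

The algorithm has two ingredients: a summary of the past and a plan for the near future.

The past is stored in a convex *work function* $W$ on $\mathcal X$. A convex cost $h$ updates it to

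$$(W\oplus h)(x)=\min_{y\in\mathcal X}\{W(y)+h(y)+2\rho\|x-y\|\}.$$

Let $\mathbb E$ denote the average over $\theta$ uniform in the dual ball $\{\|\theta\|_*\le\rho\}$, and set

$$\Phi_W(\theta)=\min_{x\in\mathcal X}\Big\{W(x)+\frac\mu2\|x\|^2+\langle\theta,x\rangle\Big\},\qquad s(W)=\mathbb E\,\nabla\Phi_W(\theta).\tag{3}$$

The function $\Phi_W$ is concave and Lipschitz, and every minimizer in (3) is a supergradient. So for almost every $\theta$ the minimizer is unique and equals $\nabla\Phi_W(\theta)$. In particular $s(W)\in\mathcal X$. For $\mu=0$, this is the functional Steiner point [17].

To plan, split the horizon into $N=\lceil T/v\rceil$ blocks of length at most $v\le w$. Number the timeslots of a block $1,\dots,n$. All of its lead-$v$ predictions are known when it begins. Given an anchor $a\in\mathcal X$, the *round-trip problem* fixes $\pi_0=\pi_{n+1}=a$ and solves

$$\min_{\pi_1,\dots,\pi_n\in\mathcal X}\ \max_{\|p_t\|_*\le\alpha}\ \sum_{t=1}^n\hat f_t^v(\pi_t)+\sum_{t=1}^{n+1}\langle p_t,\pi_t-\pi_{t-1}\rangle.\tag{4}$$

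The minimax theorem gives a saddle point $(\pi,p)$. With $g_t=p_t-p_{t+1}$, it satisfies

$$\langle p_t,\pi_t-\pi_{t-1}\rangle=\alpha\|\pi_t-\pi_{t-1}\|,\qquad \pi_t\in\arg\min_{\mathcal X}\big(\hat f_t^v+\langle g_t,\cdot\rangle\big).\tag{5}$$

Define the tilted cost

$$h_t=f_t+\langle g_t,\cdot\rangle-c_t,\qquad c_t=\min_{\mathcal X}\big(f_t+\langle g_t,\cdot\rangle\big).$$

By (5),

$$h_t\ge0,\qquad h_t(\pi_t)\le2\|f_t-\hat f_t^v\|_{\mathcal X}.\tag{6}$$

**Algorithm 1: Steiner Horizon Control (SHC)**

Set $\delta=6\kappa\alpha/\rho$ and $W=2\rho\|\cdot\|$. For each block:

1. Solve (4) with anchor $a=s(W)$.
2. For $t=1,\dots,n$:
   - Play $x_t=(1-\delta)\,s\big(W+\hat f_t^*+\langle g_t,\cdot\rangle\big)+\delta\pi_t$.
   - Observe $f_t$ and set $W\leftarrow W\oplus h_t$.
3. Set $W\leftarrow W\oplus\langle q,\cdot\rangle$, where $q=p_{n+1}-p_1$.

**Theorem 1.** *In either setting, let $v\le w$ and $\rho\ge12\kappa\alpha$. For every instance satisfying (2) and every path $u$,*

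$$\mathrm{cost}(\mathrm{SHC})\le\sum_{t=1}^Tf_t(u_t)+3\rho P(u)+\frac{21\nu\alpha^2D\lceil T/v\rceil+14\kappa\alpha B_v+\kappa GB_*}{\rho}.$$

The proof is in Appendix A.1.

Every error term is divided by $\rho$, so balancing it against $3\rho L$ produces a square root. Long-range errors are priced by $\alpha$ alone. The Lipschitz constant multiplies only the smallest budget.

### 4.2 Upper Bound on Dynamic Regret

Write $\phi_A(z)=\min\{z,\sqrt{Az}\}$ and define

$$H(\kappa,\nu)=\min_{1\le v\le w}\Big[\phi_{\nu\alpha L}\Big(\frac{\alpha DT}{v}\Big)+\phi_{\kappa\alpha L}(B_v)\Big],$$

$$\Lambda(\kappa,\nu)=\min\Big\{\phi_{\nu(G+\alpha)L}(GDT),\ \ \phi_{\kappa GL}(B_*)+H(\kappa,\nu)\Big\}.$$

The first entry of $\Lambda$ is the regret of ignoring predictions. In the second, $\phi_{\kappa GL}(B_*)$ is the price of not knowing the current cost, and $H$ is the price of not knowing the later ones.

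**Theorem 2.** *For every norm and action space, there is a deterministic algorithm with $\mathcal R^{\mathcal A}\lesssim\Lambda(d,d)$. For the Euclidean norm, there is one with $\mathcal R^{\mathcal A}\lesssim\Lambda(\kappa_w,1)$.*

The proof is in Appendix A.2.

The quantity $\Lambda$ never exceeds twice (1), whatever the values of $d$ and $G$. To see this, note that some lead $k\in(v/2,v]$ has $B_k\le\frac2v\sum_{j\le v}B_j$, and that $\Lambda\le\alpha DT/k+2B_k$. Table 1 shows that the gain over the best of the earlier bounds can be polynomial.

**Table 1.** Orders of regret bounds for fixed $d$ and $\alpha=G=D=1$, with $C=\min\{T,\min_v(T/v+B_v)\}$. Case (a) has $L=1$ and $w=B_k=\sqrt T$. Case (b) has $B_k=\varepsilon kT$ with $\varepsilon\le1$, $w\ge\varepsilon^{-1/2}$ and $L\le\sqrt\varepsilon\,T$.

| Method | Bound | (a) | (b) |
|---|---|---|---|
| OGD [10], SAder [19] | $\sqrt{LT}$ | $T^{1/2}$ | $\sqrt{LT}$ |
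| OBD [10] | $B_1+\sqrt{LT}$ | $T^{1/2}$ | $\varepsilon T+\sqrt{LT}$ |
| CHC [10] | $\min_v\frac1v(T+\sum_{k\le v}B_k)$ | $T^{1/2}$ | $\sqrt\varepsilon\,T$ |
| Theorem 2 | $\min\{C,\sqrt{LC}\}$ | $T^{1/4}$ | $\varepsilon^{1/4}\sqrt{LT}$ |

### 4.3 Lower Bound on Dynamic Regret

The lower bound in [10] concerns CHC alone. The next one applies to all algorithms.

**Theorem 3.** *Let $T\ge128\max\{w,\alpha/G\}$, and let $\mathcal X$ be the norm ball of diameter $D$ centered at $x_0$. For all budgets, every deterministic or randomized algorithm satisfies*

$$\mathcal R^{\mathcal A}\gtrsim\Lambda(d,d)\ \text{ for the }\ell_\infty\text{ norm},\qquad \mathcal R^{\mathcal A}\gtrsim\Lambda(\sqrt d,1)\ \text{ for the }\ell_2\text{ norm}.$$

The proof is in Appendix A.3.

Some condition on $T$ is necessary. The regret is zero when exact predictions cover the horizon, and also when $GT\le\alpha$.

By Theorems 2 and 3, $\Lambda(d,d)$ is the minimax regret in the worst $d$-dimensional normed space, up to absolute constants. In Euclidean space,

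$$\Lambda(\kappa_w,1)\le\min\{d,1+2\ln w\}^{1/4}\,\Lambda(\sqrt d,1).$$

The Euclidean bounds therefore match up to constants whenever the dimension or the window is bounded.

### 4.4 Algorithm Selection

The meta-algorithm of [10] was evaluated only empirically. Tilting by a dual solution gives a different rule that has a guarantee.

Let $\Gamma$ be a finite set of deterministic online algorithms with paths $x^i$, and let $\omega_0$ be a positive probability vector on $\Gamma$. In each block, solve (4) with $p_1=p_{n+1}=0$ imposed, so that the endpoints are free. Concatenate the solutions. This defines $\pi_t,p_t,h_t$ on the whole horizon, with $p_t=0$ at the start of each block and at $t=T+1$. The *reduced cost* of a path $y$ in timeslot $t$ is

$$J_t(y)=h_t(y_t)+\alpha\|y_t-y_{t-1}\|-\langle p_t,y_t-y_{t-1}\rangle\ge0.$$

**Algorithm 2: Meta-algorithm**

Fix $\eta>0$ and set $\delta=2\alpha D\eta/(1+2\alpha D\eta)$. For $t=1,\dots,T$:

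1. Set $\hat\omega_t(i)\propto\omega_{t-1}(i)e^{-\eta\hat J_t(x^i)}$, where $\hat J_t$ uses $\hat f_t^*$ in place of $f_t$. The unknown constant $c_t$ cancels on normalizing.
2. Play $x_t=(1-\delta)\sum_i\hat\omega_t(i)x_t^i+\delta\pi_t$.
3. Observe $f_t$ and set $\omega_t(i)\propto\omega_{t-1}(i)e^{-\eta J_t(x^i)}$.

**Theorem 4.** *In any norm, and for every $i\in\Gamma$, Algorithm 2 satisfies*

$$\mathrm{cost}(x)\le\mathrm{cost}(x^i)+\frac{\ln(1/\omega_0(i))}{\eta}+2\eta D\big(\alpha^2D\lceil T/v\rceil+4\alpha B_v+GB_*\big).$$

The proof is in Appendix A.4.

**Corollary 5.** *In either setting, let $Q=\kappa GB_*+\min_{v\le w}(\nu\alpha^2DT/v+\kappa\alpha B_v)$. A single algorithm has regret $\lesssim\sqrt{QL}$ for all $L\ge D$ simultaneously.*

*Proof.* We use a geometric grid, as in [19]. For $0\le i\le\lceil\log_4T\rceil$, take the algorithm of Theorem 2 for $L_i=4^iD$. Its regret is $\lesssim\sqrt{QL_i}$. Apply Theorem 4 with $\omega_0(i)\propto2^{-i}$, $\eta=(QD)^{-1/2}$ and the minimizing $v$. The overhead against algorithm $i$ is $\lesssim(i+1)\sqrt{QD}\le\sqrt{QL_i}$. No path is longer than $DT$, so the least $i$ with $L_i\ge\min\{L,DT\}$ gives the claim. ∎

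## 5 CONCLUSION

Under prediction error budgets, the optimal dynamic regret grows linearly in the errors only up to a threshold proportional to the path length. Beyond that threshold it grows as their square root. The rate is tight up to absolute constants in the worst case over norms.

Three questions remain open. First, the Euclidean bounds differ by $\min\{d,1+2\ln w\}^{1/4}$. Substituting a better chasing algorithm is unlikely to close this gap, since convex body chasing has a linear lower bound in every norm [8]. Second, our tuning uses the budgets, as does the best choice of $v$ in (1). Third, we evaluate Steiner points exactly and make no claim about running time.

## A PROOFS

### A.1 Theorem 1

Let $\mathbb E_\partial$ denote the average over $\rho\theta/\|\theta\|_*$, where $\theta$ is uniform in the dual ball. This is the cone measure on the boundary. Let $\mathbf n$ be the outward normal, scaled so that $\|\mathbf n\|=1$. For Lipschitz $\varphi$, the divergence theorem gives

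$$\mathbb E\nabla\varphi=\frac d\rho\,\mathbb E_\partial[\varphi\,\mathbf n]\tag{7}$$

(compare [17, Section 5.2]). In the Euclidean setting, $\mathbf n=\theta/\rho$.

For $\|\theta\|_*\le\rho$, the function $\frac\mu2\|x\|^2+\langle\theta,x\rangle$ is $2\rho$-Lipschitz on $\mathcal X$. Hence $\Phi_{W\oplus h}=\Phi_{W+h}$ on the closed dual ball, and $s(W\oplus h)=s(W+h)$.

**Lemma 6.** *Let $W,h,h'$ be continuous and convex on $\mathcal X$. Put $s=s(W)$, $s^+=s(W+h)$, $\Delta=\Phi_{W+h}-\Phi_W$ and $\zeta=(\mathbb E\|\nabla\Delta\|^2)^{1/2}$.*

*(a) $\|s(W+h)-s(W+h')\|\le\frac\kappa\rho\|h-h'\|_{\mathcal X}$.*

*(b) $h(s^+)\le\mathbb E\Delta-\frac\mu2\zeta^2$.*

*(c) If $h\ge0$, then $\|s^+-s\|\le\frac\kappa\rho(\mathbb E\Delta+\mathbb E_\partial\Delta)+\zeta/\sqrt w$. The last term is absent in the general setting.*

*(d) If $h=\langle q,\cdot\rangle$, then $\|s^+-s\|\le\nu D\|q\|_*/\rho$ and $\mathbb E_\partial\Delta\ge h(s^+)-\nu D\|q\|_*/d$.*

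*Proof.* Let $z(\theta)$ and $z^+(\theta)$ be minimizers in (3) for $W$ and $W+h$.

(a) We have $|\Phi_{W+h}-\Phi_{W+h'}|\le\|h-h'\|_{\mathcal X}$, so (7) gives the claim with factor $d$. In the Euclidean setting, $\mathbb E_\partial|\langle\mathbf n,e\rangle|\le d^{-1/2}$ for every unit vector $e$. The factor then improves to $\sqrt d\le\kappa_w$.

(b) The objective in (3) is $\mu$-strongly convex, so

$$\Delta\ge h(z^+)+\frac\mu2\|z^+-z\|^2.$$

Also $\nabla\Delta=z^+-z$ almost everywhere. Average and apply Jensen's inequality.

(c) Here $\Delta\ge0$ and $s^+-s=\mathbb E\nabla\Delta$, so (7) settles the general setting.

In the Euclidean setting, fix a unit vector $e$ and put

$$\xi=\langle\theta,e\rangle/\rho,\qquad b=\kappa/d,\qquad \chi(\xi)=\min\{1,(2-\xi/b)^+\}.$$

Then $\xi\chi(\xi)\le b$ and $-\chi'\le1/b\le\kappa$. Applying (7) to $\chi\Delta$ gives

$$\mathbb E[\chi\,\partial_e\Delta]=\frac d\rho\mathbb E_\partial[\xi\chi\Delta]-\frac1\rho\mathbb E[\chi'\Delta]\le\frac\kappa\rho(\mathbb E_\partial\Delta+\mathbb E\Delta).$$

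By Cauchy–Schwarz, $\mathbb E[(1-\chi)\partial_e\Delta]\le\zeta\Pr(\xi>b)^{1/2}$. The cap $\{\xi>b\}$ lies in the ball of radius $\rho\sqrt{1-b^2}$ about $\rho be$. Its probability is therefore at most $(1-b^2)^{d/2}$. This is zero if $\kappa=d$. Otherwise $db^2=1+2\ln w$, and it is at most $e^{-db^2/2}\le1/w$. Add the two estimates and maximize over $e$.

(d) In the general setting, the first claim is (a) with $h'=0$. The second follows from $\Delta\ge\min_{\mathcal X}h\ge h(s^+)-D\|q\|_*$.

In the Euclidean setting, strong convexity makes $z$ a $(1/\mu)$-Lipschitz map on $\mathbb R^d$, and $z^+(\theta)=z(\theta+q)$. This gives the first claim. Radial projection onto the boundary moves a uniform point of the ball by $\rho/(d+1)$ on average. Hence

$$\|\mathbb E_\partial z^+-s^+\|\le\frac{\rho}{\mu(d+1)}\le\frac Dd.$$

The second claim now follows from $\Delta\ge h(z^+)$. ∎

*Proof of Theorem 1.* Note that $\delta\le1/2$ and $3\alpha\kappa/\rho=\delta/2$. Define the potential

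$$\Psi(W)=\Big(1-\frac\delta2\Big)\mathbb E\Phi_W+\frac\delta2\,\mathbb E_\partial\Phi_W.$$

It is zero for the initial work function.

**One update.** Let $h\ge0$. Add $1-\delta$ times Lemma 6(b) to $3\alpha$ times Lemma 6(c). In the Euclidean setting, use $3\alpha\zeta/\sqrt w-\mu\zeta^2/4\le9\alpha^2/(\mu w)$. In both settings we obtain

$$(1-\delta)h(s^+)+3\alpha\|s^+-s\|\le\Psi(W\oplus h)-\Psi(W)+\frac{9\nu\alpha^2D}{\rho w}.\tag{8}$$

Now let $h=\langle q,\cdot\rangle$ with $\|q\|_*\le2\alpha$. By (b) and (d), the potential increases by at least $h(s^+)-\delta\alpha\nu D/d$. Since $\kappa\le d$, we have $\delta\alpha\nu D/d\le6\nu\alpha^2D/\rho$. By (d), $3\alpha\|s^+-s\|$ obeys the same bound. Thus

$$h(s^+)+3\alpha\|s^+-s\|\le\Psi(W\oplus h)-\Psi(W)+\frac{12\nu\alpha^2D}{\rho}.\tag{9}$$

**One block.** Let $s_0=a$. Let $s_t$ be the value of $s(W)$ after the update by $h_t$, and let $s_{n+1}$ be its value after Step 3. Then $s_{n+1}$ is the next anchor. Put

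$$M=\sum_{t=1}^{n+1}\|s_t-s_{t-1}\|,\qquad \Pi=\sum_{t=1}^{n+1}\|\pi_t-\pi_{t-1}\|.$$

We first analyze the ideal actions $\bar x_t=(1-\delta)s_t+\delta\pi_t$ for $0\le t\le n+1$. Observe that $\bar x_0=a$ and

$$\|\bar x_{n+1}-s_{n+1}\|=\delta\|s_0-s_{n+1}\|\le\delta M.$$

So the route $\bar x_0,\dots,\bar x_{n+1},s_{n+1}$ has length at most $M+\delta\Pi$. These routes join up across blocks. By the triangle inequality, their total length bounds the movement of the ideal actions.

For any points $y_0,\dots,y_{n+1}$, summation by parts gives

$$\sum_{t=1}^nh_t(y_t)+\langle q,y_{n+1}\rangle=\sum_{t=1}^n\big(f_t(y_t)-c_t\big)+\sum_{t=1}^{n+1}\langle p_t-p_1,y_t-y_{t-1}\rangle.\tag{10}$$

For $y=\pi$, the last sum equals $\alpha\Pi$, by (5) and $\pi_0=\pi_{n+1}$. For $y=s$, it is at least $-2\alpha M$. By linearity, for $y=\bar x$ it is at least $\delta\alpha\Pi-2\alpha(1-\delta)M$.

We also have $\langle q,\bar x_{n+1}\rangle\le\langle q,s_{n+1}\rangle+2\alpha\delta M$. Inserting these facts in (10) and using convexity of $h_t$ yields

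$$\sum_{t=1}^n\big(f_t(\bar x_t)-c_t\big)+\alpha(M+\delta\Pi)\le(1-\delta)\sum_{t=1}^nh_t(s_t)+\langle q,s_{n+1}\rangle+3\alpha M+\delta\sum_{t=1}^nh_t(\pi_t).$$

Apply (8) to the $n\le w$ timeslots, (9) to Step 3, and (6) to the last sum. Summing over all blocks, with global time indices from here on, gives

$$\mathrm{cost}(\bar x)-\sum_{t=1}^Tc_t\le\Psi(W_{\rm end})+\frac{21\nu\alpha^2DN}{\rho}+2\delta B_v.\tag{11}$$

**The benchmark.** Both distributions of $\theta$ have mean zero, and $\frac\mu2\|u_T\|^2\le\frac\rho2P(u)$. Taking $x=u_T$ in (3) therefore gives

$$\Psi(W_{\rm end})\le W_{\rm end}(u_T)+\frac\rho2P(u).$$

To bound $W_{\rm end}(u_T)$, follow $u$ and stand still during each Step 3. By (10) with $y_{n+1}=y_n$,

$$W_{\rm end}(u_T)\le\sum_{t=1}^T\big(f_t(u_t)-c_t\big)+(2\rho+2\alpha)P(u).$$

Since $2\alpha\le\rho/6$, we conclude that

$$\Psi(W_{\rm end})\le\sum_{t=1}^T\big(f_t(u_t)-c_t\big)+3\rho P(u).\tag{12}$$

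**The actual actions.** Additive constants do not affect $s(\cdot)$. Lemma 6(a) thus gives $\|x_t-\bar x_t\|\le\frac\kappa\rho\|f_t-\hat f_t^*\|_{\mathcal X}$, and so

$$\mathrm{cost}(x)\le\mathrm{cost}(\bar x)+(G+2\alpha)\kappa B_*/\rho.$$

Combine this with (11) and (12), and use $2\delta=12\kappa\alpha/\rho$ and $B_*\le B_v$. ∎

### A.2 Theorem 2

For small budgets it suffices to trust the predictions. The Euclidean part of the next lemma is the standard proximal argument (compare [19]), applied to whole blocks.

**Lemma 7.** *Let $v\le w$ and $N=\lceil T/v\rceil$. In any norm, regret at most $2B_v+2\alpha DN$ is attainable. In the Euclidean norm, regret at most $2B_v+\alpha L+\alpha\sqrt{2DLN}$ is also attainable.*

*Proof.* Replacing each $f_t$ by $\hat f_t^v$ changes the regret by at most $2B_v$, so assume that they are equal. Let $F_j(a)$ be the value of (4) in block $j$, which is continuous and convex in $a$. Playing the optimal round trips with anchors $a_1,\dots,a_N$ costs at most

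$$\sum_j\big(F_j(a_j)+\alpha\|a_j-a_{j-1}\|\big),\qquad a_0=0.$$

Fix $u$ with $P(u)\le L$. Since $\sum_jF_j(0)\le\mathrm{cost}(u)+2\alpha DN$, the anchors $a_j=0$ prove the first claim.

For the second claim, let $a_j$ minimize $F_j(a)+\frac\lambda2\|a-a_{j-1}\|^2$ over $\mathcal X$. Let $z_j$ be the position of $u$ just before block $j$. Following $u$ through each block and returning to $z_j$ shows that $\sum_jF_j(z_j)\le\mathrm{cost}(u)+\alpha L$. Strong convexity gives

$$F_j(a_j)+\frac\lambda2\|a_j-a_{j-1}\|^2\le F_j(z_j)+\frac\lambda2\big(\|z_j-a_{j-1}\|^2-\|z_j-a_j\|^2\big).$$

We have $z_1=a_0$ and $\|z_{j+1}-a_j\|^2-\|z_j-a_j\|^2\le2D\|z_{j+1}-z_j\|$. So the differences of squares sum to at most $2DL$. Using $\alpha r-\lambda r^2/2\le\alpha^2/(2\lambda)$, the regret is at most $\alpha L+\lambda DL+N\alpha^2/(2\lambda)$. Take $\lambda=\alpha\sqrt{N/(2DL)}$. ∎

*Proof of Theorem 2.* Fix $v\le w$ and put $Z=\alpha DT/v$, so that $\alpha DN\le2Z$. We first show that some algorithm has regret

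$$\lesssim\phi_{\nu\alpha L}(Z)+\phi_{\kappa\alpha L}(B_v)+\phi_{\kappa GL}(B_*).\tag{13}$$

**Case 1:** $B_v\le\kappa\alpha L$, and either the setting is Euclidean or $Z\le d\alpha L$. Lemma 7 gives (13). Its second bound is used in the Euclidean setting when $Z>\alpha L$, and its first bound otherwise.

**Case 2:** all remaining parameters. Put $Y=\nu\alpha Z+\kappa\alpha B_v$. The larger of these two summands is at least $\kappa^2\alpha^2L\ge\nu^2\alpha^2L$. The corresponding $\phi$ in (13) is therefore on its square-root branch, so

$$\sqrt{LY}\le\sqrt2\,\big(\phi_{\nu\alpha L}(Z)+\phi_{\kappa\alpha L}(B_v)\big).$$

Moreover, any $\rho\ge12\sqrt{Y/L}$ is admissible in Theorem 1.

- If $B_*\ge\kappa GL$, run SHC with $\rho=12\sqrt{(Y+\kappa GB_*)/L}$. Its regret is $\lesssim\sqrt{LY}+\sqrt{\kappa GLB_*}$.
- If $B_*<\kappa GL$, run SHC with $\rho=12\sqrt{Y/L}$, treating $\hat f_t^*$ as the true cost. In this surrogate instance, the smallest budget is zero and the lead-$v$ budget is at most $2B_v$. The surrogate regret is $\lesssim\sqrt{LY}$, and returning to the true costs adds at most $2B_*$.

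This proves (13). Minimizing over $v$ gives the second entry of $\Lambda$.

It remains to attain the first entry, $\phi_{\nu(G+\alpha)L}(GDT)$. Staying at $0$ has regret at most $GDT$. It has regret zero if $GT\le\alpha$, because $f_t(0)-f_t(u_t)\le GP(u)$.

In the Euclidean setting, OGD has regret at most $2\sqrt{D(2D+L)G(G/2+\alpha)T}$ [10, Corollary 2]. As $L\ge D$, the better of OGD and staying at $0$ suffices.

In the general setting with $GT>\alpha$, replace $f_t$ by $f_t-f_t(0)$ and use the zero function as every prediction. This gives a window of length $T$ with all budgets equal to $GDT$. Now apply (13) with $v=T$, noting that $Z=\alpha D\le GDT$. ∎

### A.3 Theorem 3

Let $(\kappa,\nu)=(d,d)$ for $\ell_\infty$ and $(\kappa,\nu)=(\sqrt d,1)$ for $\ell_2$. Write $\mathcal R=\mathcal R^{\mathcal A}$ and $n_0=\lceil\alpha/(2G)\rceil$.

**The instances.** Choose a block length $n$ and a number $\gamma\ge\alpha/2$ with $\gamma/n\le G$. Put $N=\lfloor T/n\rfloor$. Choose also $r\ge0$ and positive integers $\ell\le d$ and $m\ge128$ with $\ell m\le N$.

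Form $K=\lfloor N/(\ell m)\rfloor$ epochs of $\ell m$ blocks each. In every epoch, assign $m$ blocks to each of the first $\ell$ coordinates. Block $j$ receives an independent uniform sign $\sigma_j$. If its coordinate is $i$, its costs are

$$f_t(x)=\frac\gamma n\,|x^{(i)}-\sigma_jr|.$$

The remaining timeslots have zero cost and exact predictions.

Call $\frac\gamma n|x^{(i)}|$ the *neutral* prediction. Its total error is at most $S=\gamma rK\ell m$, which is also the cost of staying at $0$. We use two schemes.

- **Scheme I**, for $G\ge\alpha/2$. Take $n=1$ and $\gamma=G$. All predictions are neutral. Put $\beta=B_*$.
- **Scheme II.** Take $n_0\le n\le\max\{w,n_0\}$ and $\gamma=\alpha/2$. Predictions with lead at most $n$ are exact, and the others are neutral. Put $\beta=\min_{n<k\le w}B_k$, with $\min\emptyset=\infty$.

In both schemes $N\ge128$ by the assumption on $T$, and the budgets hold if $S\le\beta$.

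**Every algorithm pays at least $S$ in expectation.** In block $j$ we have $f_t(x)\ge\frac\gamma n(r-\sigma_jx^{(i)})$. In Scheme I, the action is independent of the current sign, which proves the claim.

In Scheme II, let $t_j$ be the first timeslot of block $j$. The action $x_{t_j-n}$, read as $x_0$ when $j=1$, is independent of $\sigma_j$. For $t$ in block $j$, the difference $|x_t^{(i)}-x_{t_j-n}^{(i)}|$ is at most the movement in blocks $j-1$ and $j$. The expected operational cost is therefore at least $S-2\gamma\,\mathbb EP(x)$, where $\mathbb E$ now averages over the signs and the algorithm's randomness. Since $2\gamma=\alpha$, adding the switching cost proves the claim.

**The benchmark.** In each epoch and for each $i\le\ell$, set $u^{(i)}$ to $r$ times the sign of the sum of that coordinate's $m$ signs. Set the other coordinates to zero. Let $\xi=1$ for $\ell_\infty$ and $\xi=\sqrt\ell$ for $\ell_2$. The path is feasible if $2r\xi\le D$ and $2Kr\xi\le L$.

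The expected absolute value of a sum of $m$ uniform signs is at least $\sqrt{m/2}$ [18]. As $\sqrt{m/2}\ge8$, $\alpha\le2\gamma$ and $\xi\le\ell$,

$$\mathcal R\ge\gamma rK\ell\sqrt{m/2}-2\alpha Kr\xi\ge\tfrac12\gamma rK\ell\sqrt{m/2}.$$

Take the largest $r$ allowed by the two feasibility conditions and by $S\le\beta$. Since $K\ell\ge N/(2m)$, we get

$$\mathcal R\gtrsim\min\{A\sqrt m,\ E/\sqrt m\},\qquad A=\frac{\gamma L\ell}{\xi},\qquad E=\min\Big\{\beta,\frac{\gamma DN}{\xi}\Big\}.$$

Because $D\le L$, we have $E/A\le N/\ell$. So for $\ell\le N/128$, the choice $m=\max\{128,\lfloor E/A\rfloor\}$ is admissible. It yields $\mathcal R\gtrsim\phi_A(E)$.

**The number of coordinates.** We claim that

$$\mathcal R\gtrsim\min\big\{\phi_{\kappa\gamma L}(\beta),\ \phi_{\nu\gamma L}(\gamma DN)\big\}.\tag{14}$$

For $\ell_\infty$, take $\ell=\min\{d,\lfloor N/128\rfloor\}$. If $\ell=d$, then $\phi_A(E)$ is the right side of (14). Otherwise $E/A\le256$, so $\phi_A(E)\ge E/16$, which also implies (14).

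For $\ell_2$, take $\ell=\min\{d,\max\{1,\lfloor DN/(128L)\rfloor\}\}$. Then

$$\phi_A(E)=\min\big\{\beta,\ \sqrt{A\beta},\ \gamma DN/\sqrt\ell,\ \gamma\sqrt{DLN}\big\}.$$

The last two entries are at least $\phi_{\gamma L}(\gamma DN)$, since $\ell\le\max\{1,DN/L\}$. If $\ell=d$, the minimum of the first two is $\phi_{\kappa\gamma L}(\beta)$. Otherwise $\ell\ge DN/(256L)$, so $A\ge\gamma\sqrt{DLN}/16$. Then $\sqrt{A\beta}\ge\min\{A,\beta\}$ gives (14).

**The block length.** Abbreviate

$$V(n)=\phi_{\nu\alpha L}(\alpha DT/n),\qquad U=\phi_{\kappa\alpha L},\qquad H=H(\kappa,\nu),\qquad \Lambda_0=\phi_{\nu(G+\alpha)L}(GDT).$$

Let $\tau=\min\{V(n_0),H/2\}$. Let $n$ be the largest integer in $[n_0,\max\{w,n_0\}]$ with $V(n)\ge\tau$. Every lead $k\in(n,w]$ has $V(k)<H/2$, and hence $U(B_k)\ge H-V(k)\ge\tau$. Scheme II, together with (14) and $N\ge T/(2n)$, now gives

$$\mathcal R\gtrsim\min\{V(n_0),H\}.\tag{15}$$

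Suppose that $G<\alpha/2$. Then $n_0\le\alpha/G$, so $V(n_0)\gtrsim\Lambda_0$. Also $\phi_{\kappa GL}(B_*)\le H$. Thus (15) gives $\mathcal R\gtrsim\Lambda(\kappa,\nu)$.

Suppose instead that $G\ge\alpha/2$, so that $n_0=1$. Scheme I and (14) give

$$\mathcal R\gtrsim\min\{\phi_{\kappa GL}(B_*),\Lambda_0\}.$$

If this minimum is $\Lambda_0$, we are done. Otherwise $\mathcal R\gtrsim\phi_{\kappa GL}(B_*)\gtrsim U(B_*)$. Using the lead with the smallest budget in the definition of $H$ shows that $H\le V(1)+U(B_*)$. By (15),

$$H\le\min\{V(1),H\}+U(B_*)\lesssim\mathcal R.$$

Therefore $\mathcal R\gtrsim\phi_{\kappa GL}(B_*)+H\ge\Lambda(\kappa,\nu)$. ∎

### A.4 Theorem 4

Each $J_t$ is convex in the path. Since $p_1=p_{T+1}=0$, summation by parts gives

$$\sum_tJ_t(y)=\mathrm{cost}(y)-\sum_tc_t.$$

Property (6) still holds, and the first identity in (5) holds except at the start of a block. With $\pi_0=x_0$, it follows that $\sum_tJ_t(\pi)\le2B_v+\alpha DN$.

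Define

$$m_t=-\frac1\eta\ln\sum_i\omega_{t-1}(i)e^{-\eta J_t(x^i)}\ge0.$$

Telescoping gives $\sum_tm_t\le\sum_tJ_t(x^i)+\eta^{-1}\ln(1/\omega_0(i))$ for each $i$. Moreover,

$$\sum_i\omega_t(i)J_t(x^i)=m_t-\eta^{-1}\mathrm{KL}(\omega_t\|\omega_{t-1})\le m_t.$$

As in [3], nonnegative losses bound the movement of the weights. Indeed $\omega_{t-1}\ge e^{-\eta m_t}\omega_t$, so the total variation distance between them is at most $\eta m_t$.

Let $s_t=\sum_i\omega_t(i)x_t^i$. The increment $s_t-s_{t-1}$ differs from $\sum_i\omega_t(i)(x_t^i-x_{t-1}^i)$ by a vector of norm at most $D\eta m_t$. By convexity,

$$J_t(s)\le(1+2\alpha D\eta)m_t=\frac{m_t}{1-\delta}.$$

The path $\bar x=(1-\delta)s+\delta\pi$ therefore satisfies

$$\mathrm{cost}(\bar x)\le\mathrm{cost}(x^i)+\frac{\ln(1/\omega_0(i))}{\eta}+2\alpha D\eta\,(2B_v+\alpha DN).$$

Finally, let $\varepsilon_t=\|f_t-\hat f_t^*\|_{\mathcal X}$. Then $\hat\omega_t\ge e^{-2\eta\varepsilon_t}\omega_t$, so $\|x_t-\bar x_t\|\le2D\eta\varepsilon_t$. Passing from $\bar x$ to $x$ costs at most $2D\eta(G+2\alpha)B_*$. The theorem follows from $B_*\le B_v$. ∎

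### A.5 Budgets That Omit the First Timeslots

Suppose that lead-$k$ predictions exist only for $t\ge k$, and that (2) is summed over those timeslots. Theorem 3 still holds, because the algorithm sees less and the adversary is less constrained.

The proofs of the upper bounds allow any partition into blocks of length at most $w$, provided that each block's planning predictions are known when it begins. Handle each timeslot $t<w$ as its own block, using lead-one predictions. This adds at most $w$ blocks, and adds at most $B_1$ to each of $B_v$ and $B_*$. Consequently, all stated rates are unchanged up to absolute constants when $w\le\sqrt T$ and the one-step budget is the smallest.
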